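# Pricing Past the Observable Boundary: The Lifetime Cost of Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censored sales data may fail to identify the optimal price. Bu, Simchi-Levi and Wang (2023) showed that a retailer then faces a minimax revenue loss Δ > 0, however large her dataset is. But the price she posts creates new records, and a higher price uncovers more of the demand distribution even if her inventory never changes. We determine what the initial censoring costs over many selling seasons. Let Γ be the worst-case loss from posting the optimistic price once, which removes the ambiguity. When the price range does not bind, the minimax total loss over T seasons is min{TΔ, √(ΔΓ)} up to absolute constants. We also compute it within an additive O(Δ) from a single differential equation. Near the threshold of identifiability, the lifetime loss has order Δ^{3/4}. Re-solving for the minimax price every season costs order Δ^{1/2} and may never identify the optimum. Two exact results underlie these bounds: the dynamic game over distributions has the value of a one-dimensional search, and posting the highest price that a loss budget allows is minimax optimal. A data-driven version of this rule attains the minimax total loss to any accuracy.

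*Key words:* price optimization, demand censoring, partial identification, minimax regret, price experimentation

## 1. Introduction

A retailer who sells out learns that demand was high, but not how high. If her past inventories were small, the upper tail of demand is missing from her records, and the best price may depend on that tail. Bu, Simchi-Levi and Wang (2023), henceforth BSW, made this precise for linear demand. The data reveal the base demand distribution up to an *observable boundary*. When the boundary is too low, every price has a worst-case revenue loss of at least some Δ > 0, and their algorithm attains Δ in the limit.

Their boundary depends on past prices as well as past inventories. In an unidentifiable problem, their minimax price always lies beyond the range covered by the data. Following their recommendation therefore moves the boundary. This paper studies what happens next.

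### 1.1. Model Overview and Research Question

We keep the model of BSW and repeat the selling season. Every season has the same inventory and the same demand distribution. The retailer posts one price per season and adds the resulting sales to her data. We ask two questions.

(1) What is the smallest total revenue loss she can guarantee, starting from an unidentifiable dataset?

(2) Does she achieve it by recomputing the minimax price each season, and if not, which policy does?

### 1.2. Key Challenges

In one season, only two distributions matter: the optimistic and the pessimistic. Over several seasons, nature can reveal the censored probability mass gradually. Partial revelation narrows the range of possible optimal prices, but it also makes overpricing more expensive. It is therefore unclear which observations are hardest for the retailer.

The past also cannot be summarized by a loss already incurred. The loss of an earlier season depends on the optimal revenue, which is still unknown.

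### 1.3. Main Results and Contributions

Let U and Γ be the one-season worst-case losses of the pessimistic and optimistic prices, and let Δ_T be the minimax total loss over T seasons. This summary assumes that the price range does not bind, in which case U/4 ≤ Δ ≤ U. Several of the results need less.

**Exact reduction.** The value Δ_T equals that of a search game in which the retailer picks a price sequence and nature picks one number (Theorem 1).

**Geometric-mean law.** Δ_T lies between 1/20 and 2 times min{TΔ, √(ΔΓ)}. The lower bound also holds for randomized policies (Theorem 2).

**Sharp constant.** For every instance, |Δ_∞ − c\*√(UΓ)| ≤ 4U, where c\* ≈ 0.67 is universal. A formula with the same error holds for every horizon (Theorem 3). Re-solving the one-season problem can lose almost Γ, which is larger by an unbounded factor (Proposition 2).

**Optimal algorithm.** If any policy guarantees a total loss V, then so does the rule that posts the highest price keeping the worst-case loss to date within V (Theorem 4). With finite samples it comes within ε of Δ_T (Theorem 5).

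### 1.4. Related Literature

The framework of BSW has been developed for the newsvendor by Hssaine and Sinclair (2024), for reserve prices by Marla et al. (2026), and for multistage inventory rules by Chen et al. (2026). In these papers the decision does not update the ambiguity set. Kumar and Mouchtaki (2026) compute the exact worst-case regret of censored newsvendor policies and show the value of targeted exploration in the data.

Online learning under censoring is studied by Besbes and Muharremoglu (2013) for ordering, and by Xu et al. (2025) and Zhang et al. (2026) for pricing. Bu, Simchi-Levi and Xu (2022) add uncensored offline data to online pricing. These works bound a regret that is driven by sampling noise and grows with the horizon. We determine the loss that remains without that noise, as a function of the initial dataset.

The closest ideas come from worst-case experimentation. Alpern and Snower (1988), Karp et al. (2000) and Kleinberg and Leighton (2003) search for one unknown number under asymmetric costs. Handel and Misra (2015) study two-period robust pricing with learning, and Malladi (2025) obtains rising price paths that maximize guaranteed profit. In those two models a price reveals demand at that price. Here it reveals the whole revenue curve to its left.

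The square-root trade-off between step length and number of steps is that of jump search (Shneiderman 1978). Our budget rule follows the spirit of the threat-based policies of El-Yaniv et al. (2001). To our knowledge, the multi-season value Δ_T, its reduction and its sharp form have not been obtained before.

### 1.5. Structure and Notations

Section 2 gives the model and Section 3 determines Δ_T. Sections 4 and 5 treat the algorithm, Section 6 gives an example, and Section 7 concludes. Proofs are in the Appendix. We write a∧b = min{a,b}, a∨b = max{a,b} and a⁺ = a∨0.

## 2. Model Formulation

The retailer has y > 0 units each season and posts a price $p\in[\underline p,\bar p]\subset(0,\infty)$. Demand is $\xi-bp$ with b > 0, and it is nonnegative at every feasible price. We assume nothing else about the distribution of ξ.

It is convenient to work with the *clearing price* $Z=(\xi-y)/b$, at which demand equals inventory. If Z has distribution F, the expected revenue is

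$$R_F(p)=p\,\big(y-b\,\mathbb E_F(p-Z)^+\big).$$

On p ≥ 0 this function is concave. It equals py up to the left end of the support of F and is strictly concave afterwards. It therefore has a unique maximizer $p_F^*$ in $[\underline p,\bar p]$. The loss of a price is $\ell_F(p)=R_F(p_F^*)-R_F(p)$.

### 2.1. Offline Data and Ambiguity Set

The offline data are sales at K price–inventory pairs $(r_i,y_i)$, with feasible prices and $r_1\ne r_2$. We assume $\gamma_i:=\mathbb P[\xi-br_i<y_i]>0$ for each i. The observable boundary is $\lambda=\max_i(y_i+br_i)$. Put

$$\tilde p=(\lambda-y)/b,\qquad \gamma=\mathbb P[Z<\tilde p],\qquad \beta=b(1-\gamma).$$

The distributions of the offline sales determine b and the restriction of F to $(-\infty,\tilde p)$. The ambiguity set $\mathcal F$ consists of all distributions with this restriction. We allow mass at +∞, which on the price range acts like mass at $\bar p\vee\tilde p$.

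For $z\in\mathbb R\cup\{\infty\}$, let $F^z\in\mathcal F$ place all the censored mass at $z\vee\tilde p$. Write $R^z$ and $\ell^z$ for its revenue and loss. The optimistic and pessimistic revenues of BSW are $R_{\max}=R^\infty$ and $R_{\min}=R^{\tilde p}$, with losses $\ell_{\max}$ and $\ell_{\min}$. By definition,

$$R^z(p)=R_{\max}(p)-\beta p\,(p-z\vee\tilde p)^+=R_{\min}(p)+\beta p\,(p\wedge z-\tilde p)^+.\tag{1}$$

Let m and P be the maximizers of $R_{\min}$ and $R_{\max}$ in $[\underline p,\bar p]$. They are the pessimistic and optimistic prices. Following Theorem 1 of BSW, we call the problem *identifiable* if m = P. The one-season minimax loss is $\Delta=\min_p\sup_{F\in\mathcal F}\ell_F(p)$.

Parts (b) and (c) below are essentially Propositions 2, 3 and 7 of BSW.

**Proposition 1.** *(a) For any prices $p_1,\dots,p_t$, we have $\sup_{F\in\mathcal F}\sum_j\ell_F(p_j)=\sup_z\sum_j\ell^z(p_j)$.*

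*(b) For $F\in\mathcal F$, the functions $R_{\max}-R_F$ and $R_F-R_{\min}$ are nonnegative and nondecreasing on p ≥ 0, and vanish for $p\le\tilde p$. Hence $m\le p_F^*\le P$.*

*(c) We have $\sup_{F\in\mathcal F}\ell_F=\ell_{\max}\vee\ell_{\min}$. If m < P, then $m\ge\tilde p$, the minimax price $p_\Delta$ lies in (m,P), and $\ell_{\max}(p_\Delta)=\ell_{\min}(p_\Delta)=\Delta$.*

The worst-case losses of the pessimistic and optimistic prices are thus

$$U=\ell_{\max}(m),\qquad \Gamma=\ell_{\min}(P).$$

We say that the *ceiling is slack* if the maximizer of $R_{\max}$ over (0,∞) is at most $\bar p$. The *floor is slack* if the maximizer of $R_{\min}$ over (0,∞) is at least $\underline p$.

### 2.2. Multi-Season Problem

The quantity Δ describes the limit of many offline observations. We take the same limit within each season, and return to finite samples in Section 5. A season at price p then reveals the distribution of sales, that is, F on (−∞,p).

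At the start of season t, the retailer knows F below

$$x_t=\max\{\tilde p,p_1,\dots,p_{t-1}\}.$$

Let $\mathcal F_t$ be the set of distributions consistent with this knowledge. A subscript t marks the objects of Section 2.1 built from $\mathcal F_t$, and Proposition 1 applies to them. A policy chooses $p_t$ from what is known at the start of season t. Policies are deterministic unless we say otherwise.

**Definition 1.** For $T\in\mathbb N\cup\{\infty\}$, the *minimax total revenue loss* is

$$\Delta_T=\inf_{\text{policies}}\ \sup_{F\in\mathcal F}\ \sum_{t=1}^T\ell_F(p_t).$$

Thus $\Delta_1=\Delta$. Keeping the price $p_\Delta$ gives $\Delta_T\le T\Delta$. Posting P once reveals $p_F^*$, which gives $\Delta_T\le\Gamma$. In particular, $\Delta_T=0$ for identifiable problems.

## 3. Minimax Total Revenue Loss

### 3.1. Reduction to a One-Dimensional Search

For a fixed sequence $\mathbf p$ of feasible prices, let $\tau(z)=\min\{t:p_t>z\}$, with $\min\emptyset=\infty$. Define

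$$L_T(\mathbf p)=\sup_z\sum_{t=1}^{T\wedge\tau(z)}\ell^z(p_t),\qquad \Lambda_T=\inf_{\mathbf p}L_T(\mathbf p).\tag{2}$$

Here nature hides all the censored mass at one point, and the retailer pays until her price passes it. Values $z<\tilde p$ are dominated by $z=\tilde p$.

**Theorem 1 (Exact reduction).** *If the ceiling is slack, then $\Delta_T=\Lambda_T$ for every T ≤ ∞.*

Nature therefore gains nothing by revealing the tail gradually. This does not follow from Proposition 1(a), because the prices depend on F. The proof shows that lower observed sales can only make the remaining game easier. After a change of units, lower sales at the current price look the same as having already advanced to a higher price.

### 3.2. Geometric-Mean Law

**Theorem 2 (Order of the total loss).** *Suppose m < P, and let T ≤ ∞. Then*

$$\Delta_T\le\min\{T\Delta,\ 2\sqrt{\Delta\Gamma}\}.$$

*If the floor is slack, every policy, even a randomized one, has worst-case expected total loss at least $\frac1{20}\min\{T\Delta,\sqrt{\Delta\Gamma}\}$.*

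For about $\sqrt{\Gamma/\Delta}$ seasons, learning cannot improve on the fixed price $p_\Delta$ by more than a constant factor. Beyond that horizon, the total loss grows by at most a further constant factor.

### 3.3. Sharp Constant

For c > 0, let $H_c$ solve

$$H''(u)=-2uH(u)H'(u),\qquad H(0)=1,\qquad H'(0)=-c.\tag{3}$$

Set $H_c=0$ after its first zero, if it has one. For θ ∈ (0,∞], define

$$\Psi(\theta)=\inf\Big\{c>0:\int_0^\theta H_c(u)^2\,du\le c\Big\},\qquad c^*=\Psi(\infty).$$

We prove that $1/\sqrt3\le c^*\le2/\sqrt\pi$. Numerical integration gives $c^*\approx0.67$, a value that no proof uses.

**Theorem 3 (Sharp value).** *Suppose m < P and the floor and ceiling are slack. Then for every T ≤ ∞,*

$$\Big|\,\Delta_T-\sqrt{U\Gamma}\;\Psi\big(T\sqrt{U/\Gamma}\big)\Big|\le4U.$$

The ratio Γ/U is large when the data almost identify the optimal price. Underpricing then has a second-order cost, while overpricing can have a first-order cost.

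**Corollary 1 (Three-quarters law).** *Fix b, y, the price range and F. Suppose that $p^*=p_F^*$ is interior, that F has no atom at $p^*$, and that $\gamma^*=\mathbb P[Z<p^*]\in(0,1)$. As $\lambda\uparrow y+bp^*$, we have Δ → 0 and*

$$\Gamma\sim A\,\Delta^{1/2},\qquad \Delta_\infty\sim c^*\sqrt A\;\Delta^{3/4},\qquad\text{where }A=(1-\gamma^*)\,p^*\sqrt{b/\gamma^*}.$$

### 3.4. Re-Solving the One-Season Problem

The *re-solving policy* posts the minimax price of $\mathcal F_t$ in season t. It is the population version of running the algorithm of BSW each season.

**Proposition 2.** *The re-solving policy has total loss at most Γ under every $F\in\mathcal F$. Suppose also that the floor and ceiling are slack and Γ > 4U > 0. Then under $F^\infty$ the problem stays unidentifiable in every season, and the total loss over all seasons is at least $\Gamma-\sqrt{U\Gamma}$.*

When Γ/U is large, re-solving thus has essentially the same worst-case total loss as jumping to the optimistic price. It only spreads that loss over time.

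## 4. Highest-Affordable-Price Algorithm

### 4.1. Algorithm Description

The algorithm takes a budget V and a tolerance α ≥ 0. In season t it uses estimates $\hat R_t^z$ of the curves $R_t^z$, each continuous in p. Write $\hat\ell_t^z(p)=\max_q\hat R_t^z(q)-\hat R_t^z(p)$. All prices range over $[\underline p,\bar p]$. In the model of Section 2.2, the curves are known and α = 0.

> **Algorithm 1: Highest Affordable Price (HAP).** In season t = 1, 2, …:
>
> **Step 1 (stopping test).** If t ≥ 2, let q minimize $\hat\ell_t^\infty$ over $I_t=[\underline p,\max_{j<t}p_j]$. If $\hat\ell_t^\infty(q)\le4\alpha$, post q in this and all later seasons.
>
> **Step 2 (budget).** Otherwise, let $q_t$ be the largest price p such that
> $$\sup_z\Big[\sum_{j<t}\hat\ell_t^z(p_j)+\hat\ell_t^z(p)\Big]\le V+2t\alpha.$$
> If no such price exists, the algorithm *stalls* and posts $\underline p$ from then on.
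>
> **Step 3 (price).** Post $p_t=q_t\wedge\hat P_t$, where $\hat P_t$ maximizes $\hat R_t^\infty$.

### 4.2. Optimality of HAP

Call the estimates *α-accurate* if $|\hat R_t^z(p)-R_t^z(p)|\le\alpha$ for all t ≤ T, all z and all feasible p.

**Theorem 4 (Optimality).** *Suppose some policy has total loss at most V over T seasons under every $F\in\mathcal F$. With α-accurate estimates, HAP does not stall, and its total loss is at most V + 6Tα. This holds for every price range, and also for T = ∞ with α = 0, where the bound is V.*

With exact curves, HAP therefore meets every budget $V>\Delta_T$. It never needs to save budget for later seasons. If a higher price turns out to be below the optimum, it has both earned more and revealed more. If it turns out to be above, the search is over.

When the ceiling is slack, Theorems 1 and 4 also let us compute $\Delta_T$ by bisection. Run HAP with α = 0 on the single distribution $F^\infty$. If it stalls, then $V\le\Delta_T$. If it does not, its prices satisfy $L_T(\mathbf p)\le V$, so $V\ge\Delta_T$.

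## 5. Finite-Sample Probability Bound of HAP

Now let b be unknown within a known interval $[\underline b,\bar b]\subset(0,\infty)$. A *cell* is an offline pair $(r_i,y_i)$ or a completed season $(p_j,y)$. Each cell supplies at least N sales observations from fresh independent draws of ξ.

Let $\hat G_i$ be the empirical c.d.f. of sales in offline cell i, and let $\hat\gamma_i$ be its fraction of observations below inventory. With $u=(\hat\gamma_1\wedge\hat\gamma_2)/2$, let $\hat b$ be the projection onto $[\underline b,\bar b]$ of

$$\frac1{u(r_2-r_1)}\int_0^u\big(\hat G_1^{-1}(v)-\hat G_2^{-1}(v)\big)\,dv.$$

If u = 0, put $\hat b=\underline b$. This is an averaged form of the quantile comparison of BSW.

The remaining estimates follow Step 2 of their algorithm. In season t:

- $\hat\lambda_t$ is the largest value of $w+\hat br$ over the available cells (r,w), and $\hat x_t=(\hat\lambda_t-y)/\hat b$;
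- $\hat g_t$ is the largest fraction of observations below inventory in any cell;
- $\hat s_t(p)$ is the average of $(Y+\hat b(r-p))\wedge y$ over the sales Y of a cell (r,w) attaining $\hat\lambda_t$.

In line with (1), set

$$\hat R_t^z(p)=p\,\hat s_t(p)+\hat b(1-\hat g_t)\,p\,(p\wedge z-\hat x_t)^+.$$

Let $\hat\Lambda_T$ be given by (2), with $\hat\ell_1^z$ in place of $\ell^z$.

**Theorem 5 (Sample complexity).** *Suppose the ceiling is slack, T < ∞ and ε, δ ∈ (0,1). Run HAP with α = ε/(11T) and $V=\hat\Lambda_T+3T\alpha$. If $N\ge CT^2\varepsilon^{-2}\log(2(K+T)/\delta)$, then*

$$\mathbb P\Big[\sup_{F\in\mathcal F_T}\sum_{t=1}^T\ell_F(p_t)\le\Delta_T+\varepsilon\Big]\ge1-\delta.$$

*The constant C depends only on $\bar p$, $\underline b$, $\bar b$, y, the offline pairs and $\gamma_1\wedge\gamma_2$.*

For T = 1, this is the guarantee in Theorems 2 and 3 of BSW. The retailer need not know whether her problem is identifiable.

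## 6. Numerical Example

Let b = 1, y = 10 and $[\underline p,\bar p]=[45,90]$. The offline pairs are (81,10) and (71,20), so λ = 91. The data show that ξ = 90 with probability 0.1, and ξ ≥ 91 otherwise.

For p ≥ 81, we have $R_{\max}(p)=p(18-0.1p)$ and $R_{\min}(p)=p(90.9-p)$. Hence m = 81, P = 90, U = 8.1, Γ = 720.9 and Δ ≈ 7.9. One season's optimal revenue is between 801.9 and 810.

| Policy | Worst-case loss over all seasons |
|---|---|
| Keep the minimax price | ∞ |
| Post the optimistic price once | 720.9 |
| Re-solve every season | between 644 and 721 |
| Optimal | between about 32 and 52 |

The last row uses (C.2) and (C.3) below with $c^*\approx0.67$. The one-season loss is only 1% of revenue, yet re-solving can eventually give up most of a full season's revenue.

## 7. Conclusion and Future Research

A retailer can overcome censored data with prices alone. The cost of doing so is governed by the geometric mean of the one-season minimax loss and the loss from a single optimistic price. The optimal policy raises the price as fast as a fixed loss budget allows.

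Three questions remain open. We do not know whether Theorem 1 holds when the ceiling binds, although Theorem 4 does. Randomization cannot change the order of the loss when the floor is slack, but it may improve $c^*$. Finally, our lower bounds put an atom in the unseen tail, as the ambiguity set of BSW permits. A known bound on the density would lead to a different game.

## Appendix A: Preliminaries

**Proof of Proposition 1.** Let ν be the conditional distribution of Z given $Z\ge\tilde p$, chosen arbitrarily if γ = 1. Then $R_F=\int R^z\,d\nu(z)$, so $\ell_F\le\int\ell^z\,d\nu(z)$. This gives (a), and averaging (1) gives (b).

For (c), if $p\le p_F^*$, part (b) gives $\ell_F(p)\le R_{\max}(p_F^*)-R_{\max}(p)\le\ell_{\max}(p)$. If $p\ge p_F^*$, it gives $\ell_F(p)\le\ell_{\min}(p)$ in the same way.

If $m<\tilde p$, then m is a local maximizer of $R_{\max}$ on the price range, so m = P by concavity. If m < P, then on [m,P] the function $\ell_{\min}$ increases strictly from 0 and $\ell_{\max}$ decreases strictly to 0. Both increase as the price moves away from [m,P]. Their maximum is therefore smallest where they cross. □

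**Lemma A.1.** *Suppose d := P − m > 0.*

*(i) For h ∈ [0,1], $\ell_{\max}(P-hd)\ge Uh^2$. On [m,P], $R_{\max}'\le2U/d$. Also P ≤ 2m, and*

$$\frac{U\wedge\Gamma}4\le\frac{U\Gamma}{(\sqrt U+\sqrt\Gamma)^2}\le\Delta<U\wedge\Gamma.$$

*(ii) If the floor is slack and Γ ≥ 2U, then βmd ≥ Γ/2.*

*(iii) If the floor and ceiling are slack, then $U=b\gamma d^2\le\Gamma$ and $\ell_{\max}(P-hd)=Uh^2$. If also Γ > 4U, then $m=\tilde p$, βPd = U + Γ and $d/P\le\sqrt{U/\Gamma}$.*

*Proof.* (i) On [m,P], $R_{\max}$ is an increasing quadratic with leading coefficient −bγ. Hence

$$\ell_{\max}(P-hd)=b\gamma d^2h^2+R_{\max}'(P)\,d\,h,\qquad R_{\max}'(P)\ge0.$$

This gives the first two claims and $U\ge b\gamma d^2$.

Likewise, $R_{\min}$ is a decreasing quadratic on [m,P] with leading coefficient −b. So $\ell_{\min}(P-hd)\ge\Gamma(1-h)^2$ and $\Gamma\ge bd^2$. Minimizing $Uh^2\vee\Gamma(1-h)^2$ over h gives the lower bound on Δ. The upper bound follows from Proposition 1(c).

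Nonnegative demand and γ > 0 imply $\xi\ge b\bar p$ and $\lambda>b\bar p$. So $R_{\min}$ is nondecreasing on $[0,\bar p/2]$, and $m\ge\bar p/2\ge P/2$.

(ii) If $m=\tilde p$, then (1) gives U + Γ = βPd ≤ 2βmd. If $m>\tilde p$, then $R_{\min}'(m)=0$, so $\Gamma=bd^2$. Since m ≥ d, we get $\beta md\ge bd^2-b\gamma d^2\ge\Gamma-U\ge\Gamma/2$.

(iii) Now $R_{\max}'(P)=0$, which gives the first claims. This condition says that bγP equals the expected sales at P under $F^\infty$. Hence

$$b\gamma P\ge(1-\gamma)y.\tag{A.1}$$

Suppose $m>\tilde p$. Then $R_{\min}'(m)=0$ gives bm ≤ y. With P ≤ 2m, (A.1) yields γ ≥ 1/3, so Γ = U/γ ≤ 3U.

Thus Γ > 4U forces $m=\tilde p$ and βPd = U + Γ. In that case $bd\le b\bar p-\lambda+y<y$, so (A.1) gives (1−γ)/γ ≤ P/d. Therefore $\Gamma/U\le(1-\gamma)P/(\gamma d)\le(P/d)^2$. □

## Appendix B: Proof of Theorem 1

**Step 1: Lower bound.** Given a policy, let $\mathbf p$ be its prices under $F^\infty$. For $z\ge\tilde p$, the distributions $F^z$ and $F^\infty$ agree below z. The policy therefore posts the same prices under both through season τ(z). Hence $\Delta_T\ge\Lambda_T$. Both are zero if m = P, so assume m < P.

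**Step 2: Ladders suffice.** A *ladder* is a nondecreasing sequence in $[\tilde p\vee\underline p,P]$. Given $\mathbf p$, define the ladder $p_t'=P\wedge\max\{\tilde p,p_1,\dots,p_t\}$. We check that $L_T(\mathbf p')\le L_T(\mathbf p)$.

- For $\tilde p\le z<P$, the time τ(z) is unchanged. Before it, $p_t\le p_t'\le z$, and $R^z$ increases up to z. At τ(z), $p_t'=P\wedge p_t$, and $R^z$ decreases beyond P.
- For z ≥ P, the terms with $p_t'=P$ vanish. Every other term has t < τ(z) and $p_t\le p_t'<P$, and $R^z$ increases up to P.

**Step 3: An auxiliary game.** A *state* is a triple σ = (x,s,g) with x > 0, g ∈ (0,1] and s ≥ bgx. It records a price, the expected sales there, and the probability of leftover stock.

Let $\mathcal S(\sigma)$ be the set of concave functions S on [x,∞) with S(x) = s and all difference quotients in [−b,−bg]. Put $\ell_S(p)=\max_{q\ge x}qS(q)-pS(p)$. Posting p ≥ x reveals S on [x,p]. For integers k, n ≥ 0, define

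$$W_{k,n}(\sigma)=\inf_{\text{policies}}\ \sup_{S\in\mathcal S(\sigma)}\Big[k\,\ell_S(x)+\sum_{t=1}^n\ell_S(p_t)\Big].$$

Every revenue curve pS(p) decreases beyond $P(\sigma)=x/2+s/(2bg)$. Policies need never exceed this price. The first price above it can be replaced by P(σ), which loses no more and reveals the optimal price.

For u ∈ [x,P(σ)], the triple $\sigma[u]=(u,\,s-bg(u-x),\,g)$ is again a state. Put $Q(p)=p\,(s-bg(p-x))$, which increases on [x,P(σ)].

**Lemma B.1.** *If σ = (x,s,g) and (x,s′,g′) are states with s′ ≤ s and g′ ≥ g, then $W_{k,n}(x,s',g')\le W_{k,n}(\sigma)$.*

*Proof.* We use three facts.

First, $\mathcal S(x,s',g')\subseteq\mathcal S(x,s',g)$, so $W_{k,n}(x,s',g')\le W_{k,n}(x,s',g)$.

Second, $W_{k,n}(\sigma[u])\le W_{k,n}(\sigma)$. To see this, extend $S\in\mathcal S(\sigma[u])$ to [x,u] with slope −bg. The extension belongs to $\mathcal S(\sigma)$, and its revenue on [x,u] is the increasing function Q. Run any policy for σ on the extension, posting u whenever it asks for a lower price. No loss increases, and $k\ell_S(u)\le k\ell_S(x)$.

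Third, the change of units $S\mapsto\kappa S(\cdot/\kappa)$ gives $W_{k,n}(\kappa x,\kappa s,g)=\kappa^2W_{k,n}(x,s,g)$ for κ > 0.

As u runs from x to P(σ), the ratio $(s-bg(u-x))/u$ falls continuously from s/x to bg. Choose u where it equals s′/x, and put κ = x/u ≤ 1. Then

$$W_{k,n}(x,s',g')\le W_{k,n}(x,s',g)=\kappa^2\,W_{k,n}(\sigma[u])\le W_{k,n}(\sigma).\qquad\square$$

**Step 4: One-step inequality.** For n ≥ 1 and u ∈ [x,P(σ)],

$$W_{k,n}(\sigma)\le\max\Big\{\sup_{S\in\mathcal S(\sigma)}\big[k\ell_S(x)+\ell_S(u)\big],\ \ k\big(Q(u)-Q(x)\big)+W_{k+1,n-1}(\sigma[u])\Big\}.\tag{B.1}$$

This is immediate for u = x. For u > x, post u and observe $s'=S(u)\le s-bg(u-x)$ and $g'=-S'(u-)/b\ge g$.

If s′ < bg′u, revenue is already falling at u. The optimal price is then known, and the first term bounds the total.

Otherwise (u,s′,g′) is a state, and revenue is nondecreasing on [x,u]. We have

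$$k\ell_S(x)+\ell_S(u)\le k\big(Q(u)-Q(x)\big)+(k+1)\ell_S(u).$$

Continue with a policy whose value is arbitrarily close to $W_{k+1,n-1}(u,s',g')$. Lemma B.1 gives the second term.

**Step 5: Finite horizons.** Fix a ladder $\mathbf p$, and define

$$\sigma_k=\big(p_k,\ R_{\max}(p_k)/p_k,\ \gamma\big),\qquad B_k=\sum_{j\le k}\big(R_{\max}(p_k)-R_{\max}(p_j)\big),$$

and $E_k=B_k+W_{k,T-k}(\sigma_k)$. Because the ceiling is slack, $P(\sigma_k)=P$. For these states, $Q=R_{\max}$ and $\sigma_k[p_{k+1}]=\sigma_{k+1}$.

In the original problem, post $p_1$. As in Step 4, either the optimal price becomes known, or we reach a state $(p_1,s',g')$ with $s'\le R_{\max}(p_1)/p_1$ and g′ ≥ γ. In the latter case $P(p_1,s',g')\le P\le\bar p$. The auxiliary policies are therefore feasible, and the auxiliary losses are the actual losses. Lemma B.1 gives $\Delta_T\le L_T(\mathbf p)\vee E_1$.

Each member of $\mathcal S(\sigma_k)$ is an average of the expected sales curves of $F^z$ over $z\in[p_k,\infty]$. For such z, we have τ(z) > k and $B_k+k\ell^z(p_k)=\sum_{j\le k}\ell^z(p_j)$. Hence, for k < T,

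$$B_k+\sup_{S\in\mathcal S(\sigma_k)}\big[k\ell_S(p_k)+\ell_S(p_{k+1})\big]\le\sup_{z\ge p_k}\sum_{j\le k+1}\ell^z(p_j)\le L_T(\mathbf p).$$

The same argument gives $E_T\le L_T(\mathbf p)$. Since $B_{k+1}=B_k+k(R_{\max}(p_{k+1})-R_{\max}(p_k))$, inequality (B.1) yields $E_k\le L_T(\mathbf p)\vee E_{k+1}$. So $\Delta_T\le L_T(\mathbf p)$, and Step 2 gives $\Delta_T\le\Lambda_T$.

**Step 6: Infinite horizon.** Follow a T-season policy whose worst-case loss is at most $\Delta_T+1/T\le\Gamma+1$. Then put $x=x_{T+1}$ and $P'=P_{T+1}$. If P′ ≤ x, the optimal price is known.

Otherwise $p_F^*\in[x,P']$. The optimistic member of $\mathcal F_{T+1}$ produces the same first T prices, and under it each of them loses at least $b\gamma(P'-x)^2$. So $P'-x=O(T^{-1/2})$, uniformly in F. The revenue curves are uniformly Lipschitz, so posting P′ costs $O(T^{-1/2})$ and reveals the optimal price. Hence $\Delta_\infty\le\lim_T\Delta_T=\lim_T\Lambda_T\le\Lambda_\infty$. □

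## Appendix C: Remaining Proofs in Section 3

### C.1. Proof of Theorem 2

**Upper bound.** Choose $p_\Delta=p_1<\dots<p_{n+1}=P$ so that $R_{\min}$ falls by (Γ−Δ)/n at each step. Post these prices in order. Stop at the first t for which $R_F'(p_t-)\le0$ or t = n+1. The optimal price is then at most $p_t$ and is known, so post it from then on.

If t = 1, the loss is at most Δ. Otherwise $p_{t-1}\le p_F^*\le p_t$, and each season before t loses at most $\ell_F(p_1)\le\Delta$. By Proposition 1(b), season t loses at most

$$R_{\min}(p_F^*)-R_{\min}(p_t)\le(\Gamma-\Delta)/n.$$

With r = Γ/Δ − 1, the total is at most Δ(n + r/n). Choose n ≥ 1 with n(n−1) ≤ r ≤ n(n+1). Then |n − r/n| ≤ 1, so $(n+r/n)^2\le4r+1\le4\Gamma/\Delta$.

**Lower bound.** Let V < ∞ be the worst-case expected total loss of a randomized policy. Each $\ell_F$ is convex, so Jensen's inequality in season 1 gives V ≥ Δ. If Γ < 8U, Lemma A.1(i) gives Δ ≥ Γ/32, so $V\ge\sqrt{\Delta\Gamma}/6$. If V ≥ TU/8, then V ≥ TΔ/8. We may therefore assume Γ ≥ 8U and 8V/U < T.

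Let $\mathbf p$ be the random price sequence under $F^\infty$. Let n count the seasons before the first price above m + d/2. Each of them loses at least U/4 under $F^\infty$, so $\mathbb E n\le4V/U$. With probability at least 1/2, we thus have n ≤ 8V/U < T.

On this event, $p_1,\dots,p_n$ cut [m, m+d/2] into at most n+1 intervals. Draw z uniformly from [m, m+d/2], independently of the policy. Then τ(z) ≤ T, and $p_{\tau(z)}$ is at least the right endpoint of the interval containing z. By the Cauchy–Schwarz inequality, the mean of $p_{\tau(z)}-z$ over z is at least d/(4(n+1)).

With the same random seed, the policy also posts $p_{\tau(z)}$ under $F^z$. By (1) and Lemma A.1, the slope of $R^z$ to the right of z is at most $2U/d-\beta m\le-\Gamma/(4d)$. Therefore

$$V\ge\frac12\cdot\frac{\Gamma}{16\,(8V/U+1)}.$$

Since V ≥ Δ ≥ U/4, we have 8V/U + 1 ≤ 12V/U. So $V^2\ge U\Gamma/384\ge\Delta\Gamma/400$. □

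### C.2. Proof of Theorem 3

**Step 1: The differential equation.** While $H=H_c$ is positive,

$$H'(u)=-c\exp\Big(-2\int_0^u vH(v)\,dv\Big)\in\big[-c,\,-ce^{-u^2}\big].$$

So H exists up to its first zero, or forever, and it is decreasing and convex. It stays convex when continued by zero. Convexity gives $u|H'(u)|\le1-H(u)$, so $H''\le2H(1-H)\le1/2$ while H > 0.

Differentiation shows that, up to the first zero,

$$-H'(u)+\int_0^u\big(H(v)^2-H(u)^2\big)\,dv=c.\tag{C.1}$$

If H has a zero, (C.1) gives $\int_0^\infty H^2\le c$. It has one whenever $c>2/\sqrt\pi$, so $\Psi\le c^*\le2/\sqrt\pi$. Also $H(u)\ge(1-cu)^+$ gives $\int_0^\infty H^2\ge1/(3c)$, so $c^*\ge1/\sqrt3$.

If Γ ≤ 4U, both quantities compared in the theorem lie in [0,4U]. Assume from now on that $\rho:=\sqrt{U/\Gamma}<1/2$.

**Step 2: Rescaling.** By Theorem 1 and Step 2 of its proof, $\Delta_T$ is the infimum of $L_T$ over ladders. By Lemma A.1(iii), ladders lie in [m,P], and it suffices to take z ∈ [m,P]. Write p = P − hd and z = P − ζd.

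The right slope of $R^z$ at z is at most 2U/d − βm ≤ 0, so z maximizes $R^z$. Hence

$$\ell^z(p)=\begin{cases}U(h^2-\zeta^2),&h\ge\zeta,\\(\zeta-h)\big(\beta pd-U(h+\zeta)\big),&h<\zeta.\end{cases}$$

Lemma A.1(iii) puts βpd between (1−ρ)(U+Γ) and U+Γ. Since ρ < 1/2, the last factor above lies between (1−2ρ)Γ and (1+ρ²)Γ.

For $1\ge h_1\ge h_2\ge\dots\ge0$, let τ be the first t ≤ T with $h_t<\zeta$. Define

$$J(\zeta)=\rho\sum_{t=1}^T(h_t^2-\zeta^2)^++\frac{\zeta-h_\tau}{\rho},\qquad J^*=\inf_{(h_t)}\ \sup_{\zeta\in[0,1]}J(\zeta),$$

where the last term of J is omitted if there is no such t. Then

$$(1-2\rho)\,J^*\le\Delta_T/\sqrt{U\Gamma}\le(1+\rho^2)\,J^*.\tag{C.2}$$

With θ = Tρ, we now prove

$$\Psi(\theta)-\tfrac54\rho\le J^*\le\Psi(\theta).\tag{C.3}$$

**Step 3: Upper bound in (C.3).** Take c with $\int_0^\theta H_c^2\le c$, and set $h_t=H(t\rho)$. If τ does not exist, then $J(\zeta)\le\int_0^\theta H^2\le c$.

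Otherwise ζ = H(u) > 0 for some u ∈ [(τ−1)ρ, τρ). By monotonicity, the first term of J is at most the integral in (C.1). By convexity, the second is at most −H′(u). So J(ζ) ≤ c.

**Step 4: Lower bound in (C.3).** Take 0 < c < Ψ(θ). Then $\int_0^\theta H_c^2>c$, so $H=H_c$ has no zero. Consider any sequence $(h_t)$.

If $h_t\ge H(t\rho)$ for all t ≤ T, then $J(0)\ge\int_0^\theta H^2-\rho>c-\rho$.

Otherwise let t be the first index with $h_t<H(t\rho)$. Put u = (t−1)ρ and ζ = H(u), so that τ = t. Comparing the sum with an integral, and then using H″ ≤ 1/2 and (C.1), we obtain

$$J(\zeta)\ge\int_0^u\big(H(v)^2-\zeta^2\big)dv-\rho+\frac{H(u)-H(u+\rho)}{\rho}\ge c-\tfrac54\rho.$$

This proves (C.3). Finally, $\rho\sqrt{U\Gamma}=U$. So (C.2) and (C.3) bound the error in the theorem by $(5/4+2c^*)U<4U$. □

### C.3. Proof of Corollary 1

As $\tilde p\uparrow p^*$, the slope $a=R_F'(\tilde p-)$ is positive and tends to zero, and γ → γ\*. The right slopes of $R_{\max}$ and $R_{\min}$ at $\tilde p$ are a and $a-\beta\tilde p$. So eventually $m=\tilde p$, d = a/(2bγ) → 0, and both price bounds are slack.

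Then $U=b\gamma d^2$ and $\Gamma=\beta Pd-U\sim A\sqrt U$. Hence Γ/U → ∞, and Lemma A.1(i) gives Δ ∼ U. Apply Theorem 3. □

### C.4. Proof of Proposition 2

Once the problem is identifiable, it stays so and no further loss occurs. Season 1 loses at most $\Delta=R_{\min}(m)-R_{\min}(p_1)$.

If season t ≥ 2 is unidentifiable, then $m\le p_{t-1}\le m_t<p_t<P$. The curve $R_{\min,t}$ is the revenue of a member of $\mathcal F$. By Proposition 1(b) and (c), season t therefore loses at most

$$R_{\min,t}(m_t)-R_{\min,t}(p_t)\le R_{\min}(m_t)-R_{\min}(p_t)\le R_{\min}(p_{t-1})-R_{\min}(p_t).$$

These bounds telescope to at most Γ.

For the second claim, Lemma A.1(iii) gives $x_1=m$. Under $F^\infty$, we have $R_{\max,t}=R_{\max}$ and $R_{\min,t}=R^{x_t}$. If $x_t<P$, then $R^{x_t}$ has negative slope at P. So season t is unidentifiable, and $x_{t+1}=p_t\in(x_t,P)$. By Proposition 1(c) and (1), its loss is

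$$\ell_{\max}(p_t)=\ell^{x_t}(p_t)\ge\beta p_t(p_t-x_t)-\big(R_{\max}(p_t)-R_{\max}(x_t)\big).$$

The losses are summable, so $p_t\to P$. Since $p_t(p_t-x_t)\ge(x_{t+1}^2-x_t^2)/2$, the total is at least

$$\frac{\beta(P^2-m^2)}2-U=\Gamma-\frac{d}{2P}(U+\Gamma)\ge\Gamma-\sqrt{U\Gamma}.\qquad\square$$

## Appendix D: Proofs in Sections 4 and 5

### D.1. Proof of Theorem 4

Accuracy gives $|\hat\ell_t^z-\ell_t^z|\le2\alpha$. By Proposition 1(b), for $F'\in\mathcal F_t$ and feasible $p\ge\hat P_t$,

$$R_{F'}(p)-R_{F'}(\hat P_t)\le R_t^\infty(p)-R_t^\infty(\hat P_t)\le2\alpha.\tag{D.1}$$

Suppose $p_t=\hat P_t$, and apply (D.1) to the optimistic member of $\mathcal F_{t+1}$. Some price in $I_{t+1}$ then has $\ell_{t+1}^\infty\le2\alpha$, so the stopping test succeeds in season t+1. Consequently, if Step 2 is reached in season t, then $p_j=q_j$ for all j < t.

**HAP does not stall.** Let $\pi_1,\pi_2,\dots$ be the prices that the assumed policy posts under the true distribution. We show by induction that whenever Step 2 is reached, $q_t$ exists and $q_t\ge\pi_t$.

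Suppose $p_j=q_j\ge\pi_j$ for all j < t. The assumed policy has then seen no more than HAP. It posts the same prices $\pi_1,\dots,\pi_t$ under every $F'\in\mathcal F_t$.

If t ≥ 2, the stopping test has failed, so $\ell_t^\infty>0$ on $I_t$. By concavity, $R_t^\infty$ increases on $I_t$. Every $F'\in\mathcal F_t$ has this same revenue on $I_t$. Hence, for all t ≥ 1,

$$\sum_{j<t}\ell_{F'}(p_j)+\ell_{F'}(\pi_t)\le\sum_{j\le t}\ell_{F'}(\pi_j)\le V\qquad\text{for every }F'\in\mathcal F_t.$$

So $\pi_t$ satisfies the constraint in Step 2, which completes the induction.

**Total loss.** Let n be the last season in which Step 2 is executed, and let $F\in\mathcal F_T$. Proposition 1(a) and the constraint in Step 2 give

$$\sum_{j<n}\ell_F(p_j)+\ell_F(q_n)\le V+4n\alpha.$$

By (D.1), $\ell_F(p_n)\le\ell_F(q_n)+2\alpha$.

If n < T, the price q from Step 1 has $\ell_F(q)\le\ell_{n+1}^\infty(q)\le6\alpha$, because $R_F\le R_{n+1}^\infty$ with equality at q. The total is therefore at most V + 4nα + 2α + 6(T−n)α ≤ V + 6Tα.

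For T = ∞ and α = 0, apply this bound to every finite horizon. □

### D.2. Proof of Theorem 5

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical c.d.f. of N i.i.d. observations is uniformly within η of the true c.d.f. with probability at least $1-2e^{-2N\eta^2}$. Apply it to each cell, conditionally on the past, with

$$\eta=\sqrt{\log(2(K+T)/\delta)/(2N)}.$$

With probability at least 1−δ, all cells satisfy the bound. We work on this event. Constants in O(·) depend only on the quantities listed in the theorem.

Put $\gamma_0=\gamma_1\wedge\gamma_2$. For large C we have $\eta\le\gamma_0/2$, so $u\in[\gamma_0/4,3\gamma_0/4]$. For $v<\gamma_0$, the true sales quantiles satisfy $G_1^{-1}(v)-G_2^{-1}(v)=b(r_2-r_1)$. Also $\int_0^1|\hat G_i^{-1}-G_i^{-1}|=\int|\hat G_i-G_i|\le y_i\eta$. Hence

$$|\hat b-b|\le\frac{4(y_1+y_2)\,\eta}{\gamma_0\,|r_1-r_2|}.$$

It follows that $|\hat x_t-x_t|=O(\eta)$. The largest probability of leftover stock among the cells is $\mathbb P[Z<x_t]$, so $\hat g_t$ is within η of it.

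Let (r,w) be the cell used for $\hat s_t$. Its true boundary w + br is within $2\bar p|\hat b-b|$ of $y+bx_t$. The function averaged in $\hat s_t(p)$ is 1-Lipschitz in Y ∈ [0,w]. Therefore, uniformly in p,

$$\hat s_t(p)=\mathbb E\big[\big((\xi\wedge(w+br))-bp\big)\wedge y\big]+O(\eta)=R_{\min,t}(p)/p+O(\eta).$$

By (1), $|\hat R_t^z(p)-R_t^z(p)|=O(\eta)$ uniformly in t, z and p. For large C, the estimates are thus α-accurate.

In (2), τ(z) does not depend on the revenue curves, so $|\hat\Lambda_T-\Lambda_T|\le2T\alpha$. Theorem 1 gives $\Delta_T<V\le\Delta_T+5T\alpha$. Some policy therefore guarantees V. By Appendix D.1, the total loss under every $F\in\mathcal F_T$ is at most $\Delta_T+11T\alpha=\Delta_T+\varepsilon$. □
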